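# The Price of Unknown Deadlines in Concurrent Planning and Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans under time pressure rarely knows the deadline of a plan it has not finished. The pseudo-polynomial algorithms of Elboher et al. for concurrent planning and execution (CoPE) assume that it does. We show how far such algorithms can be extended. With unknown deadlines, computing the optimal success probability is PSPACE-hard, even if time is written in unary, all plan prefixes are empty, and every search process needs at most two time units. If every process needs one unit, the need to time the base-level actions still makes the problem NP-complete. On the other hand, an instance with horizon $T$, arbitrary prefixes and only $q$ unknown deadlines can be solved in time $(T+2)^q$ times a polynomial in $T$ and the input size. This factor of $T$ per unknown deadline is necessary for exact or high-precision solutions, unless satisfiability of general Boolean formulas admits an exponential speedup. Under that hypothesis, value iteration has the optimal exponent for every fixed number $n\ge2$ of processes with empty prefixes.

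## 1 Introduction

An unfinished plan does not say how soon it must be finished. Consider a courier who can drive to the harbor while working out the rest of a route. The route may turn out to need the noon ferry, or the evening one, or one that has already left. If the ferry is known in advance, a search that ends early enough settles the matter, so one schedule for thinking and driving is all the courier needs. Otherwise a search can end with bad news, and the courier must decide afresh how to use the remaining time.

Elboher et al. (2023) formalized such decisions as the CoPE problem. They gave optimal pseudo-polynomial algorithms under two assumptions: the induced deadlines are known, and the plan prefixes have either bounded length or equal slack. For the general case they used heuristics and value iteration, which they found infeasible beyond two processes. The NP-hardness that CoPE inherits from Shperberg et al. (2019) does not explain this gap, because it already holds in a case that has a pseudo-polynomial algorithm.

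In this paper, we show that the assumption on deadlines is the essential one. Without it, computing the optimal value is PSPACE-hard even with a unary horizon, so no pseudo-polynomial algorithm exists unless P = PSPACE. Deciding when to act is also NP-hard on its own, in instances where deciding what to compute is an assignment problem.

We then determine the cost of each unknown deadline. An extra factor of about $T$, the horizon, is sufficient, with no condition on prefixes or slack. Under a hypothesis on formula satisfiability, it is also necessary. This remains true very close to the tractable cases of Elboher et al.: the prefixes are empty, the deadlines are identically distributed, and each takes one common value with probability at least 0.99.

Our lower bounds concern the exact optimal value or inverse-polynomial accuracy. They do not exclude approximation within a fixed constant.

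## 2 Background

### 2.1 The CoPE Model

We use the MDP formulation of Elboher et al. (2023). There are $n$ processes. Process $i$ has a prefix $H_i$ of base-level actions, a run time $\tau_i\ge1$ with CDF $M_i$, and an induced deadline $\mathcal D_i$. All run times and deadlines are independent integer random variables with rational probabilities. Base-level actions have known positive integer durations and can be neither interrupted nor overlapped.

Time advances in steps. Before a step, the agent may dispatch an action if none is running. During the step, it gives one unit of computation to one process. Process $i$ is *valid* while the dispatched actions form a prefix of $H_i$. It terminates upon receiving $\tau_i$ units, and only then is $\mathcal D_i$ revealed.

Call a step *waiting* if no base-level action runs during it. The *level* of a step is one plus the number of waiting steps before it. A valid process that terminates at level $\ell$ succeeds if $\ell+dur(H_i)\le\mathcal D_i$, and fails otherwise. The left side is the quantity $t_i[S]$ of the original MDP. That MDP uses a strict inequality, which only shifts all deadlines by one. We write

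$$\rho_i(\ell)=\Pr[\ell+dur(H_i)\le \mathcal D_i].$$

Every non-increasing function from the positive integers to $[0,1]$ that is eventually zero arises from some deadline distribution, so we may specify deadlines through $\rho_i$. A process is *live* at a step if it is valid and $\rho_i$ is positive at that step's level. Once lost, liveness is never regained.

We denote by OPT the largest probability, over all policies, that some process succeeds. The *horizon* $T$ is the largest possible induced deadline. No success can occur after step $T$. With empty prefixes, step $t$ has level $t$, and CoPE becomes the S(AE)$^2$ problem of Shperberg et al. (2019).

For convenience we allow *blank* steps, in which nothing is computed. This does not change OPT. A blank step can instead go to any live unterminated process, with the outcome stored until the original policy asks for it. Terminations then only move earlier, which never turns a success into a failure.

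### 2.2 Earlier Complexity Results

With known deadlines, S(AE)$^2$ is NP-hard (Shperberg et al. 2019) but has a pseudo-polynomial dynamic program (Shperberg et al. 2021). Elboher et al. (2023) run that program once for each candidate *initiation function*, that is, each timetable for the base-level actions. Coles et al. (2024) extend this approach to computations that yield measurements. Sung et al. (2024) prove NP-hardness of a variant for task and motion planning, by reduction from knapsack.

PSPACE-hardness is known for a different metareasoning problem, state disambiguation (Conitzer and Sandholm 2003), and for variants of stochastic knapsack (Dean, Goemans, and Vondrák 2004). We know of no published result that excludes a pseudo-polynomial algorithm for CoPE.

### 2.3 Sources of Hardness

In *online stochastic matching*, balls $j=1,\dots,k$ are considered in order, and ball $j$ arrives independently with probability $p_j$. An arriving ball is immediately either discarded or placed in an unused bin $i$, earning $w_{ij}\ge0$. Let $V$ be the best expected earnings of an online algorithm.

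**Theorem 1** (Papadimitriou et al. 2021, Theorem 1.1). *For some constant $\alpha<1$, approximating $V$ within a factor $\alpha$ is PSPACE-hard, even when all weights and all $1/p_j$ are polynomially bounded.*

Our bounds on exponents start from the following problem, whose case $n=2$ is the Formula-Pair problem of Abboud and Bringmann (2018).

**Definition 1.** An instance of the *$n$-list formula problem* consists of $n$ lists, each containing $N$ strings of $s$ bits, and an AND/OR/NOT formula $F(u_1,\dots,u_n)$ of size at most $s$. The question is whether $F$ can be satisfied by taking each $u_j$ from list $j$.

The *formula hypothesis* states that for no $\varepsilon>0$ can satisfiability of formulas with $v$ variables and size $s$ be decided in time $2^{(1-\varepsilon)v}s^{O(1)}$. Hypotheses of this kind were proposed by Abboud et al. (2016) as weaker alternatives to the Strong Exponential Time Hypothesis (SETH). The distinction matters: Jansen (2026) reports recent claims, not yet fully verified, against SETH and the Exponential Time Hypothesis. We assume neither of those two.

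## 3 Unknown Induced Deadline CoPE

With known deadlines, a live process succeeds whenever it terminates, so policies are linear sequences. An unknown deadline lets a process terminate without ending the episode.

> **Example 1:** There are two processes with empty prefixes. Process 1 has run time distribution $[0.5:1;\ 0.5:2]$ and deadline distribution $[0.5:0;\ 0.5:2]$. Process 2 needs one unit and has deadline distribution $[0.6:0;\ 0.4:2]$. Reserving both steps for process 1 succeeds with probability $0.5$, and giving one step to each succeeds with probability $0.55$. It is better to start process 1 and pass the second step to process 2 only if process 1 has already failed. This succeeds with probability $0.5+0.25\cdot0.4=0.6$.

From the viewpoint of process 2, the second step is a resource that arrives at random. A sequence of such resources can simulate online stochastic matching, provided the agent is deterred from discovering the arrivals early.

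**Theorem 2.** *With the horizon in unary, OPT can be computed in polynomial space. Approximating it within additive error $\varepsilon$, with $1/\varepsilon$ also given in unary, is PSPACE-hard, even if all prefixes are empty and all run times lie in $\{1,2\}$.*

All proofs are deferred to the appendix. Since $\mathrm{OPT}\le1$, the theorem also excludes a $(1-\varepsilon)$-approximation of OPT in time polynomial in the input size, $T$ and $1/\varepsilon$, unless P = PSPACE.

If every run time is 1, policies are linear again. Once the initiation function is fixed, it remains to match processes to steps so as to minimize a product of failure probabilities. This is an assignment problem, so the case of empty prefixes is polynomial. Concurrent execution changes that.

**Theorem 3.** *If every run time is 1 and the horizon is in unary, deciding whether OPT reaches a given rational threshold is NP-complete.*

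The execution-focused schemes Max-LET and K-Bounded list some initiation functions and solve an S(AE)$^2$ instance for each. By Theorem 3, no list generated in pseudo-polynomial time makes this approach optimal unless P = NP, even on instances where every S(AE)$^2$ subproblem is easy.

## 4 Few Unknown Deadlines

### 4.1 An Algorithm for Arbitrary Prefixes

Call a process *certain* if its induced deadline is known, and *uncertain* otherwise. Policies branch only when they run an uncertain process. At those moments, the time already given to certain processes need not be remembered.

**Lemma 4.** *There is an optimal policy such that, whenever it runs an uncertain process, no certain process that it has previously run is still live.*

The stretches between branching points can therefore be optimized separately.

**Theorem 5.** *If at most $q$ processes are uncertain, then OPT and an optimal policy can be computed in time $(T+2)^q$ times a polynomial in $T$ and the input size. The polynomial does not depend on $q$.*

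### 4.2 A Matching Lower Bound

For fixed $n$ and empty prefixes, the CoPE MDP has $O(T^n)$ reachable states. Until some process fails, the clock is the sum of the $n$ allocations. Afterwards, the state consists of the clock and at most $n-1$ allocations. If the input probabilities have $O(\log T)$ bits, one backward sweep of value iteration thus finds OPT within $T^{-5}$ in time $\tilde O(T^n)$.

One might hope that independence lets an algorithm avoid most combinations of allocations. The next theorem shows that these combinations can encode the candidate solutions of an arbitrary formula.

**Theorem 6.** *Fix a rational $\delta\in(0,1]$. An $n$-list formula instance with $n\ge2$ can be transformed in time $\tilde O(N)(ns)^{O(1)}$ into a CoPE instance such that:*

1. *there are $n$ processes, all with empty prefixes;*
2. *$T\le N(ns)^{O(1)}$, and all probabilities have $O(\log T)$ bits;*
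3. *the deadlines are identically distributed, and each equals $T$ with probability at least $1-\delta$;*
4. *any estimate of OPT within additive error $T^{-5}$ decides the formula instance.*

**Corollary 7.** *Under the formula hypothesis, for every fixed $n\ge2$, $\delta$ and $\varepsilon>0$, OPT cannot be computed within $T^{-5}$ in time $O(T^{n-\varepsilon})$ on such instances. Without any hypothesis, computing OPT with a unary horizon is W[1]-hard in the parameter $n$.*

Under the hypothesis, then, value iteration has the optimal exponent for empty prefixes. Likewise, $T^q$ in Theorem 5 cannot be lowered to $T^{(1-\varepsilon)q}$.

The reduction makes the processes communicate through the one thing they share, the clock.

> **Example 2:** Two processes have deadlines that are multiples of 20. Their profiles are linear, except for small bumps. The bumps of process 1 lie at some allocations of the form $10p+\lambda$, and those of process 2 at some allocations $10p-\lambda$, where $1\le\lambda\le9$. At a possible deadline, the two allocations sum to a multiple of 20. Both processes can be on bumps only if the two bumps have the same $\lambda$.

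Staying on the bumps thus amounts to reading $n$ words simultaneously while agreeing on a label. We compile the formula into such words. The choice gadget adapts the OR gadget of Bringmann (2014) for the Fréchet distance, and the recursion over a formula follows Abboud and Bringmann (2018). Abboud, Backurs, and Vassilevska Williams (2015) proved an analogous bound for common subsequences of several strings. To compare $n$ labels with one sum we use the convexity idea of Behrend (1946), as Abboud et al. (2019) do for Subset Sum.

## 5 Conclusion

Exact pseudo-polynomial algorithms for CoPE extend to arbitrary prefixes and any fixed number of unknown deadlines. Under the formula hypothesis, each unknown deadline must add one to the exponent. With arbitrarily many, the optimal value is PSPACE-hard to compute. These results support the use of suboptimal schemes in the general case, although our instances are worst cases and need not resemble those produced by a planner.

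One factor of $T$ remains unsettled. For a fixed number $n$ of processes with nonempty prefixes, value iteration also tracks the progress of execution and has $O(T^{n+1})$ states, while our lower bound has exponent $n$. We do not know whether concurrency requires this additional factor.

# APPENDIX

## A Proofs

Notation introduced inside a proof is local to that proof.

### Proof of Theorem 2

The expectimax tree has depth $O(T)$. Its values are conditional probabilities of events determined by the input variables, so they have polynomial bit length. Depth-first evaluation therefore uses polynomial space.

For hardness, take an instance from Theorem 1 and scale its largest weight to 1. Then $V\ge p_{\min}=\min_jp_j$. Replace each $p_j$ by $\min(p_j,1-\gamma)$. The two arrival sequences can be coupled to differ with probability at most $k\gamma$, so $V$ changes by at most $k^2\gamma$. Take $\gamma$ to be a sufficiently small constant times $p_{\min}/k^2$. Then $1/\gamma$ is polynomially bounded, and estimating the new $V$ within $2\gamma$ is PSPACE-hard.

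**Construction.** The horizon is $2k$. Define the *price* of step $t$ and two constants by

$$c(t)=k(2k+1-t),\qquad W=5k^2/\gamma,\qquad \eta=\gamma/(2kW)^2 .$$

There are three kinds of processes, all with empty prefixes.

- Each ball $j$ has a *blocker*, with run time 1 with probability $p_j$ and 2 otherwise. It has $\rho(t)=\eta W$ for $t\le2j$ and $\rho(t)=0$ afterwards.
- Each bin $i$ has a process with run time 1 and $\rho_i(t)=\eta(c(t)+\beta_i(t))$ for $t\le 2k$. The *bonus* is $\beta_i(2j)=w_{ij}$ at even steps and zero at odd steps.
- There are $2k$ *fillers*, which are like bin processes with no bonus.

These functions lie in $[0,1]$. They are non-increasing because the price drops by $k\ge1$ at each step.

**Linearization.** Fix a policy and run it for $2k$ steps as though every termination were a failure. This run depends only on the run times. Let $\eta G_i$ be the value of $\rho_i$ when process $i$ terminates, with $G_i=0$ if it does not. Put $G=\sum_iG_i$, so that $G\le2kW$. The deadlines are independent of the run, so the success probability is $E[1-\prod_i(1-\eta G_i)]$. This lies between $\eta E[G]-(2kW\eta)^2$ and $\eta E[G]$. Hence $\mathrm{OPT}/\eta$ is within $\gamma$ of $\max E[G]$. We claim that

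$$\max E[G]=G_0+V,\qquad\text{where } G_0=\sum_j\bigl(W+p_jc(2j)\bigr).\tag{1}$$

Given (1), an estimate of OPT within $\eta\gamma$ determines $V$ within $2\gamma$. As $1/(\eta\gamma)$ is polynomially bounded, this proves the theorem.

**Regular runs.** Call a run *regular* if, for every $j$, blocker $j$ starts at step $2j-1$, and step $2j$ goes to that blocker if it is unfinished and to an unused bin process or filler otherwise. Identify the arrival of ball $j$ with its blocker having run time 1, and discarding a ball with running a filler. An optimal online algorithm then gives a policy whose runs are all regular, with $E[G]=G_0+V$.

**Arbitrary policies.** Let $B\le k$ be the total bonus. Let $N_j$ be the contribution of blocker $j$ to $G$, minus the prices of the steps it receives. Then

$$G-B=\sum_tc(t)-\sum_{t\text{ blank}}c(t)+\sum_jN_j.\tag{2}$$

Say that blocker $j$ is *mishandled* unless it starts at step $2j-1$ and, if unfinished, continues at step $2j$. Put $\nu_j=W-c(2j-1)-(1-p_j)c(2j)$. We show that

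$$E[N_j]\le\nu_j-k\Pr[j\text{ is mishandled}].\tag{3}$$

The step $t$ at which the blocker starts is determined by the other run times, so it is independent of the blocker's own. Condition on $t$.

- Suppose $t<2j-1$. For run time 1 we have $N_j=W-c(t)$. For run time 2 we have $N_j\le W-c(t)-c(2j)$, whether or not the blocker finishes in time. The conditional mean is at most $\nu_j-k$.
- Suppose $t=2j-1$. Correct handling has mean $\nu_j$, and failing to continue loses at least $W-c(2j)\ge k$.
- Suppose $t\ge2j$, or the blocker never starts. The conditional mean is at most $p_jW\le W-5k^2\le\nu_j-k$, since every price is at most $2k^2$.

This proves (3). An irregular run has a mishandled blocker or a blank step, and every price is at least $k$. Since $\sum_tc(t)+\sum_j\nu_j=G_0$, equations (2) and (3) give

$$E[G-B]\le G_0-k\Pr[\text{irregular}].$$

An online algorithm can simulate the policy and copy its choices of bins until the first departure from the regular pattern. It earns $B$ on every regular run, so $E[B]\le V+k\Pr[\text{irregular}]$. Adding the last two inequalities proves (1). ∎

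### Proof of Theorem 3

With unit run times, a policy is a single schedule of at most $T$ steps, so the problem is in NP.

For hardness, take a CNF formula with variables $z_1,\dots,z_m$ and $r$ clauses. We use deadlines of the form $1-\rho_i(\ell)=2^{-g_i(\ell)}$, where the *gain* $g_i$ is a non-increasing, nonnegative integer function. A schedule with total gain $G$ succeeds with probability $1-2^{-G}$.

**Construction.** Put

$$\Delta=\frac{r(r+1)}2,\quad \Gamma=3m\Delta+2r+2,\quad Y=(m+1)\Gamma,\quad W=(Y+mr)(Y+1)+1,$$

and let $c(\ell)=Y+1-\ell$. All gains vanish above level $Y$. Assign level $k\Gamma$ to the literal $z_k$ and level $k\Gamma+r+1$ to $\neg z_k$. There are base-level actions $b_1,\dots,b_m$, each of duration $r$.

The *ordinary* processes have prefix $b_1\cdots b_m$ and gain $c(\ell)$, plus a bonus of 1 at certain levels:

- one process per clause, with a bonus at the levels of its literals;
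- one *placeholder* per literal, with a bonus at that literal's level;
- $Y+mr$ fillers, with no bonus.

Each action $b_k$ also has $r+1$ *guards*. Their prefix is $b_1\cdots b_{k-1}$, so dispatching $b_k$ invalidates them. A guard has gain $W$ up to a limit level and zero afterwards. One guard, the *anchor*, has limit $k\Gamma-r-1$. The other $r$, the *escorts*, have limit $k\Gamma+r$. The horizon and all gains are polynomially bounded.

**Accounting.** Let $\ell_k$ be the level at which $b_k$ runs. We may assume that the schedule contains the first $Y$ waiting steps, and that any actions remaining after them run at level $Y+1$, where $c=0$. Each level $\ell\le Y$ then consists of $r$ steps for every action with $\ell_k=\ell$, followed by one waiting step.

Suppose every guard gains $W$. Let $x_k$ be the level of the anchor of $b_k$, and let $y_{k1},\dots,y_{kr}$ be the levels of its escorts. Define

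$$\Delta_k=(k\Gamma-r-1-x_k)+\sum_{e=1}^r(\ell_k-y_{ke}).$$

Each term in parentheses is nonnegative. Summing $c$ over all steps and subtracting it on the guards' steps gives

$$G\le G_1-\sum_k\Delta_k+B,\tag{4}$$

where $B\le r+2m$ is the total bonus and

$$G_1=m(r+1)W+\sum_{\ell=1}^Yc(\ell)-\sum_kc(k\Gamma-r-1).$$

Equality holds in (4) if no step of level at most $Y$ is blank. We set the target gain to $G^*=G_1-m\Delta+r+2m$.

**From an assignment to a schedule.** Given a satisfying assignment, run $b_k$ at the level of the true literal of $z_k$. Run its escorts in the $r$ preceding waiting steps, and its anchor at its limit. Run each placeholder in the waiting step of its own level. These steps are all distinct. Run each clause process during an action at the level of one of its true literals, and give all other steps to fillers. Then every $\Delta_k=\Delta$ and $B=r+2m$, so $G=G^*$.

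**From a schedule to an assignment.** Suppose $G\ge G^*$. The ordinary processes together gain less than $W$. Also $G^*\ge m(r+1)W$, because $Y-m\ge m\Delta$. Hence every guard gains $W$, and (4) gives $\sum_k\Delta_k\le m\Delta$. Each term of each $\Delta_k$ is thus at most $m\Delta$, which implies

$$k\Gamma-r-1-m\Delta\le\ell_k\le k\Gamma+r+m\Delta.\tag{5}$$

Every escort of $b_k$ has level at least $\ell_k-m\Delta$. For $k\ge2$, this exceeds $\ell_{k-1}$ by (5) and the choice of $\Gamma$. So for every $k$, the escorts occupy waiting steps at $r$ distinct levels below $\ell_k$, and $\Delta_k\ge\Delta$. Now (4) forces $B=r+2m$.

Each clause process therefore shares the level of one of its literals with that literal's placeholder. This level has at least two steps, so an action runs there. By (5), only $b_k$ can run at the level of $z_k$ or $\neg z_k$. Setting $z_k$ true exactly when $\ell_k=k\Gamma$ satisfies every clause. ∎

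### Proof of Lemma 4

Represent a deterministic policy as a tree of depth $T$ that describes its steps as long as no success has occurred. Only live, unterminated processes are run. A node that runs an uncertain process has two children, for non-termination and failure. Every other node has one child.

Let $n_t$ be the number of nodes at depth $t$ that run an uncertain process. Among the finitely many optimal trees, choose one for which $(n_1,\dots,n_T)$ is lexicographically largest.

Suppose a node $x$ runs a certain process $i$ that is still live at some descendant running an uncertain process. Let $y$ be the first node below $x$ that runs an uncertain process, say $u$. The path from $x$ to $y$ does not branch, and both $i$ and $u$ are live along it.

Modify the policy to run $u$ at $x$ and $i$ at $y$, keeping all dispatches unchanged. It remembers the outcome of $u$ and, after $y$, enters the corresponding original subtree.

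Fix all run times and deadlines. Each certain process receives the same amount of time on this path as before, all while live, and $u$ runs at a level no higher than before. If the modified policy has no success on the path, then neither does the original, and both continue from the same state. The modified policy is therefore optimal. It increases $n_t$ at the depth of $x$ and changes no earlier entry, a contradiction. ∎

### Proof of Theorem 5

The *position* of a step consists of the dispatched action sequence, the remaining duration of the running action (if any), and the level. The first $T$ steps have $O(nT^2)$ possible positions. They form a directed acyclic graph whose edges join positions of consecutive steps.

Let $V(e)$ be the set of certain processes live at position $e$. These sets shrink along edges. Add a source before step 1, whose set contains all certain processes, and a sink after step $T$, whose set is empty.

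**Between branching points.** Suppose $f\neq e$ is reachable from $e$. Choose a path from $e$ to $f$. Leave each interior step blank or give it to a process in $V(e)\setminus V(f)$ that is live there. Let $F(e,f)$ be the minimum of $\prod_i(1-M_i(a_i))$ over these choices, where $a_i$ is the number of steps given to $i$.

To compute $F(e,f)$, traverse the graph while keeping a bank of unassigned steps, initially empty. Each interior position deposits one step. On an edge $g\to g'$, before the deposit of $g'$, each process $i\in V(g)\setminus V(g')$ withdraws some $a_i\ge0$ steps and contributes the factor $1-M_i(a_i)$.

Such a process was live at every step deposited so far, so any withdrawals covered by the bank give a legal assignment. Conversely, every legal assignment gives such withdrawals. Treating the departing processes one at a time, dynamic programming over the position and the bank balance computes $F(e,f)$ in polynomial time.

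**At branching points.** Let $z\in(\{0,\dots,T\}\cup\{\text{failed}\})^q$ record the states of the uncertain processes. Define

$$U(e,z)=\min\Bigl\{F(e,\text{sink}),\ \min_{f,u}F(e,f)\bigl[(1-h)\,U(f,z')+h\,(1-\rho_u(\ell_f))\,U(f,z'')\bigr]\Bigr\}.$$

Here $f$ ranges over positions strictly after $e$ other than the sink, $\ell_f$ is the level of $f$, and $u$ ranges over the unfailed uncertain processes live at $f$. The probability that $u$ terminates is $h=\Pr[\tau_u=z_u+1\mid\tau_u>z_u]$. The vector $z'$ increments $z_u$, and $z''$ marks $u$ as failed. Terms of probability zero are omitted.

Along any branch, the sets $V(e)\setminus V(f)$ of successive stretches are disjoint. Each certain process used in a stretch therefore starts with no accumulated time. Thus every choice of arguments in the recurrence describes a policy and correctly computes its failure probability. Conversely, the policy of Lemma 4 decomposes into such stretches. Hence $\mathrm{OPT}=1-U(\text{source},\mathbf 0)$.

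There are $O(nT^2)(T+2)^q$ entries, each computed with polynomially many operations on numbers of polynomial bit length. The minimizing choices give the policy. ∎

### Words for Formulas

We need two lemmas for Theorem 6. A *word* of length $L$ is a sequence of cells $1,\dots,L$, each carrying a set of labels. Fix $n\ge2$ words of the same length $L$.

- A *configuration* consists of cells $(p_1,\dots,p_n)$, one per word, together with a label carried by all of them.
- A *move* leads from one configuration to another, decreasing no $p_j$ and increasing $\sum_jp_j$ by exactly $n$. It is *clean* if it keeps the label or increases every $p_j$ by one.
- A *crossing* is a sequence of configurations joined by moves that starts with $p_1\le n$ and ends with $p_1>L-n$.
- A crossing is *perfect* if it leads from $(1,\dots,1)$ to $(L,\dots,L)$ by clean moves.

**Lemma 8.** *For each $j\in\{1,\dots,n\}$, let $m$ words, called blocks, be given. Suppose all blocks have the same length $L$, a positive multiple of $n$. Using four new labels, one can build $n$ words of length $L'=m(L+4n)+4n$, with word $j$ depending only on its own blocks, such that:*

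*(a) if some choice of one block for each $j$ has a perfect crossing, so do the new words;*

*(b) if the new words have a crossing, so does some choice of one block for each $j$.*

*Proof.* Let $o_i=4n+(i-1)(L+4n)$. In each word, copy its $i$th block into cells $o_i+1,\dots,o_i+L$. Call the copied labels *inner*. Add four labels as follows.

| Label | Special word | Cells in the special word | Cells in every other word |
|---|---|---|---|
| $\mathsf A$ | $n$ | $[1,\ 2n-1]$ | $[1,\ L'-n]$ |
| $\mathsf B$ | $1$ | $\{o_i:1\le i\le m\}$ | $[2n,\ o_m]$ |
| $\mathsf C$ | $1$ | $\{o_i+L+1:1\le i\le m\}$ | $[o_1+L+1,\ L'-2n+1]$ |
| $\mathsf D$ | $n$ | $[L'-2n+2,\ L']$ | $[n+1,\ L']$ |

(a) Let the chosen block of word $j$ begin at cell $x_j+1$. Use five phases, joined by moves that advance every word by one cell.

1. With label $\mathsf A$, go from $(1,\dots,1)$ to $(x_1-1,\dots,x_{n-1}-1,\,2n-1)$.
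2. With label $\mathsf B$, advance word $n$ alone from $2n$ to $x_n$.
3. Follow the perfect crossing of the chosen blocks.
4. With label $\mathsf C$, advance word $n$ alone from $x_n+L+1$ to $L'-2n+1$.
5. With label $\mathsf D$, go to $(L',\dots,L')$.

In phases 1, 2, 4 and 5, the label is present on every cell passed, and the total advance is a multiple of $n$. These phases can therefore be split into clean moves.

(b) The first $n$ cells of word 1 carry only $\mathsf A$, and its last $n$ cells only $\mathsf D$. A crossing thus starts with $\mathsf A$ and ends with $\mathsf D$. No word advances more than $n$ cells in a move, which has three consequences:

- $\mathsf A$ can be followed only by $\mathsf A$ or $\mathsf B$, since word $n$ reaches at most cell $3n-1$.
- $\mathsf D$ can be preceded only by $\mathsf C$ or $\mathsf D$, since word $n$ comes from cell $L'-3n+2$ or later.
- $\mathsf B$ cannot be followed by $\mathsf C$, since word 1 would have to advance at least $L+1$ cells.

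Take the last configuration labelled $\mathsf A$ or $\mathsf B$, and the first later one labelled $\mathsf C$ or $\mathsf D$. By the three observations, their labels are $\mathsf B$ and $\mathsf C$, and between them lies a nonempty stretch of inner labels. Blocks are separated by $4n$ cells, so each word stays in one block throughout this stretch. Word 1 enters from the cell just before its block and leaves to the cell just after it. The stretch therefore begins in the first $n$ cells of that block and ends in its last $n$ cells, so it is a crossing of the blocks. ∎

**Lemma 9.** *From an $n$-list formula instance, one can build $n$ words of common length at most $Nn\,s^{O(1)}$, using $s^{O(1)}$ labels, that have a perfect crossing if the answer is yes and no crossing if it is no. This takes time $\tilde O(N)(ns)^{O(1)}$.*

*Proof.* A formula of size $s$ can be converted in polynomial time into an equivalent one of depth $O(\log s)$ (Spira 1971). Push negations to the leaves. By duplicating subformulas, make the formula a complete binary tree of depth $O(\log s)$ with alternating AND and OR layers.

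For each node $G$ of this tree we define words $w_j(G,u_j)$, where word $j$ depends only on the string $u_j$. They will have a perfect crossing if $G(u_1,\dots,u_n)$ is true and no crossing otherwise. Each node introduces its own labels, which do not depend on the strings. Lengths are multiples of $n$ and depend only on the height of the node.

*Literal.* Take words of length $2n$ with one new label on every cell. If the literal refers to $u_j$ and is false, erase the label from word $j$. Then no configuration exists.

*AND.* Concatenate the words of the two children, each of length $L$. Two perfect crossings are joined by advancing every word by one cell. Conversely, the children use disjoint labels, so in any crossing all words switch halves in the same move. In that move, word 1 goes from a cell above $L-n$ to a cell at most $L+n$. Both halves are therefore crossed.

*OR.* Apply Lemma 8 with the children's words as the two blocks. A choice of blocks that mixes the children has no configuration, since their labels are disjoint.

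Finally, apply Lemma 8 with $m=N$, using the blocks $w_j(F,u)$ for the strings $u$ in list $j$. Each layer of the formula multiplies the length by at most 8, and this last step multiplies it by at most $5N$. The stated bounds follow. ∎

### Proof of Theorem 6

Take the words of Lemma 9, and let $L$ be their length. Let $\Lambda$ be the least integer exceeding both the number of labels and $16/\delta^2$. Number the labels by distinct elements of $\{1,\dots,\Lambda-1\}$. For bookkeeping, give each word an extra cell 0 carrying only the label 0.

**Encoding labels.** Let $\kappa(\lambda)=\lambda+n\Lambda\lambda^2$ and $Q=n\kappa(\Lambda)$. Define offsets

$$e_j(\lambda)=\kappa(\lambda)\quad(j<n),\qquad e_n(\lambda)=-(n-1)\kappa(\lambda).$$

We claim that for $\lambda_1,\dots,\lambda_n\in\{0,\dots,\Lambda-1\}$,

$$\sum_je_j(\lambda_j)\equiv0\pmod Q\quad\Longleftrightarrow\quad\lambda_1=\dots=\lambda_n,\tag{6}$$

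and that the sum is then zero. Equal labels clearly give sum zero. Conversely, the sum has absolute value less than $Q$, so it vanishes if $Q$ divides it. It equals $S_1+n\Lambda S_2$, where

$$S_1=\sum_{j<n}(\lambda_j-\lambda_n),\qquad S_2=\sum_{j<n}(\lambda_j^2-\lambda_n^2).$$

Since $|S_1|<n\Lambda$, both $S_1$ and $S_2$ vanish. Then $\sum_{j<n}(\lambda_j-\lambda_n)^2=S_2-2\lambda_nS_1=0$, which proves (6).

Call an allocation $a$ *marked* for process $j$ if $a=pQ+e_j(\lambda)$ for some label $\lambda$ on cell $p$ of word $j$. In particular, 0 is marked. A marked allocation determines its cell, namely $p=\lfloor a/Q\rfloor$ for $j<n$ and $p=\lceil a/Q\rceil$ for $j=n$. Both expressions are non-decreasing in $a$.

**The instance.** The *checkpoints* are the times $t_k=knQ$ for $k=1,\dots,L$, and $T=t_L$. Each deadline is an independent copy of a variable $\mathcal D$, which is set to $T$ with probability $1-\delta$ and to a uniformly random checkpoint otherwise. Let $\eta=\delta/(4n^2T^3)$, and for $0\le a\le T$ put

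$$M_j(a)=\begin{cases}\eta a&\text{if $a$ is marked for }j,\\ \eta(a-1)&\text{otherwise.}\end{cases}$$

Set $M_j(T+1)=1$. Each $M_j$ is non-decreasing with $M_j(0)=0$. All prefixes are empty. Properties 1–3 and the running time follow from Lemma 9 and $Q=(ns)^{O(1)}$.

**Linearization.** For a deterministic policy, let $a_j(t)$ be the allocation to process $j$ after $t$ steps in which nothing terminates. Define

$$\Phi=E\Bigl[\sum_jM_j(a_j(\mathcal D))\Bigr].$$

Let $R$ be the number of processes with $\tau_j\le T$. Let $Z\le R$ be the number with $\tau_j\le a_j(\mathcal D_j)$, so that $E[Z]=\Phi$. If $R\le1$, the policy follows the allocations $a_j(t)$ until the only possible termination, and the indicator of success equals $Z$. If $R\ge2$, the two differ by at most $R\le R(R-1)$. By independence,

$$|\Pr[\text{success}]-\Phi|\le E[R(R-1)]\le n^2(\eta T)^2=\frac{\eta\delta}{4T}.\tag{7}$$

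Call checkpoint $t_k$ *tight* if the allocations $a_j(t_k)$ are all marked and sum to $t_k$. The sum $\sum_jM_j(a_j(t_k))$ equals $\eta t_k$ at a tight checkpoint and is at most $\eta(t_k-1)$ at any other.

**Yes-instances.** A perfect crossing has $L$ configurations, and the cells of the $k$th sum to $kn$. By (6), the corresponding marked allocations sum to $t_k$. They are nonnegative, and none of them decreases along a clean move. Some policy therefore passes through all of them, making every checkpoint tight. For this policy $\Phi=\eta E[\mathcal D]$, so (7) gives

$$\mathrm{OPT}\ge\eta E[\mathcal D]-\frac{\eta\delta}{4T}.$$

**No-instances.** Suppose some policy made every checkpoint tight. By (6), the $n$ labels at checkpoint $t_k$ would agree, and the cells would sum to $kn$. The common label could not be 0, since $t_k>0$. Cells do not decrease with time, so these configurations would form a crossing from $(1,\dots,1)$ to $(L,\dots,L)$. This contradicts Lemma 9.

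Every policy therefore has a checkpoint that is not tight. The variable $\mathcal D$ takes that value with probability at least $\delta/L\ge\delta/T$, so (7) gives

$$\mathrm{OPT}\le\eta E[\mathcal D]-\frac{3\eta\delta}{4T}.$$

The two cases are separated by $\eta\delta/(2T)=\delta^2/(8n^2T^4)$. Since $T\ge Q\ge n^2\Lambda>16n^2/\delta^2$, this gap exceeds $2T^{-5}$, which proves property 4. ∎

### Proof of Corollary 7

We may assume $\varepsilon<1$. By Theorem 6, an $O(T^{n-\varepsilon})$ algorithm would solve the $n$-list formula problem in time $N^{n-\varepsilon}s^{O(1)}$. Given a formula with $v$ variables, split the variables into $n$ groups and list the assignments to each group, as in Williams (2005). Then $N=2^{\lceil v/n\rceil}$ suffices, and satisfiability is decided in time $2^{(1-\varepsilon/n)v}s^{O(1)}$. This contradicts the formula hypothesis.

For W[1]-hardness, take a simple graph whose edge set $E$ is given as a symmetric relation. Let every list consist of the indicator vectors of its vertices. The formula

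$$\bigwedge_{j<j'}\ \bigvee_{(x,y)\in E}\bigl(u_j[x]\wedge u_{j'}[y]\bigr)$$

can be satisfied from these lists exactly when the graph has a clique of size $n$. Theorem 6 turns this, in polynomial time, into a CoPE instance with $n$ processes and a polynomially bounded horizon. ∎
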